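# A Single-Induction Proof of Linear Convergence for the SUCAG Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Wai, Freris, Nedić and Scaglione for the *Stochastic Unbiased Curvature-aided Gradient* (SUCAG) method under unbounded delays. The theorem asserts a linear rate valid at every iteration and a faster asymptotic rate. We obtain both from one induction, which compares the distance to the optimum and the gradient error with the same explicit sequence. No auxiliary theorem on delayed recursions is needed. The original constants are kept, while three of the four initialization-dependent step size conditions and the normalization $\mu\ge1$ are dropped.

## 1 Introduction

This note concerns the minimization of an average of $N$ smooth functions,

$$
\min_{\boldsymbol\theta\in\mathbb R^d}\ F(\boldsymbol\theta):=\frac1N\sum_{i=1}^N f_i(\boldsymbol\theta), \tag{1}
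$$

when $F$ is strongly convex and only one component can be queried per iteration. The SUCAG method of Wai, Freris, Nedić and Scaglione [1] replaces the unavailable gradients by Taylor models built at earlier iterates. Their main result, [1, Theorem 1], shows that the method converges linearly even when the age of these models grows without bound. It also shows that the asymptotic rate is that of the usual bound for gradient descent.

We prove this theorem by a simpler argument. The idea is to put the gradient error into the induction hypothesis. If all past errors are small relative to a decreasing sequence, then all past steps are short. The current error is quadratic in those steps, so it is small as well. By letting the permitted relative error tend to zero, we get the asymptotic rate from the same induction.

As in the proof given in [1], every memory entry is taken to be a Taylor model from the start. The pseudocode of [1] instead starts from zero entries, and under that reading the theorem is false. Appendix C gives a counterexample and proves a corrected statement for that case.

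**Notation.** Boldface letters are vectors and matrices, and $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. The minimizer of $F$ is $\boldsymbol\theta^\star$, and $r_k:=\|\boldsymbol\theta^k-\boldsymbol\theta^\star\|$.

### 1.1 Overview of Existing Proof Techniques

The proof in [1] extends the analysis of the curvature-aided incremental aggregated gradient (CIAG) method [2], which builds on that of Gürbüzbalaban, Ozdaglar and Parrilo [3]. It has four stages:

1. Two bounds on the gradient error are derived and one is substituted into the other. This gives a recursion for $r_k^2$ with delayed terms of degrees 3, 4, 5 and 8.
2. A general lemma on such recursions gives linear convergence.
3. A separate argument, applied to a majorizing recursion, gives the asymptotic rate.
4. The hypothesis of the general lemma is converted into four step size conditions by solving an auxiliary minimization problem.

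The later treatment of CIAG in [4] uses the same type of recursion, for bounded delays. The sequence results of Feyzmahdavian and Johansson [5] concern delayed terms of first order, for which growing delays slow the rate. Zhu, Heath and Mitra [6] recently gave a short analysis of the related methods SAG, SAGA and IAG, which use no Hessians. Their step size and rate depend on a uniform delay bound. We know of no proof of the SUCAG theorem other than the original one.

Several of our ingredients come from earlier work. Viewing the method as gradient descent with errors, and bounding those errors through Taylor's formula and sums of recent steps, follows [1–3]. The fact that geometric decay absorbs a polynomial factor in the delay is used in [1]. The contraction estimate for a gradient step is classical [7], and unsquared distances are used for incremental methods in [8, 9]. What we add is the joint induction with a vanishing relative error, (13) below. It replaces stages 1–3 and reduces stage 4 to one scalar inequality.

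## 2 The SUCAG Method

Let $i_k\in\{1,\dots,N\}$ be the component queried at iteration $k\ge0$. Write $\tau_i^{k-1}$ for the last iteration before $k$ at which $i$ was queried, with $\tau_i^{k-1}:=0$ if there is none. The stored model of $\nabla f_i$ is

$$
\boldsymbol g_i^k(\boldsymbol\theta):=\nabla f_i(\boldsymbol\theta^{\tau_i^{k-1}})+\nabla^2f_i(\boldsymbol\theta^{\tau_i^{k-1}})\,(\boldsymbol\theta-\boldsymbol\theta^{\tau_i^{k-1}}).
$$

With a step size $\gamma>0$, the method iterates

$$
\boldsymbol\theta^{k+1}=\boldsymbol\theta^k-\gamma\boldsymbol g^k,\qquad
\boldsymbol g^k:=\nabla f_{i_k}(\boldsymbol\theta^k)-\boldsymbol g_{i_k}^k(\boldsymbol\theta^k)+\frac1N\sum_{i=1}^N\boldsymbol g_i^k(\boldsymbol\theta^k). \tag{2}
$$

We denote its gradient error by $\boldsymbol e^k:=\boldsymbol g^k-\nabla F(\boldsymbol\theta^k)$.

All models are initially based at $\boldsymbol\theta^0$, so $\boldsymbol e^0=\boldsymbol 0$. A filled memory is implicit in [1, Appendix B], where the Taylor remainder bound is applied to every entry at every iteration. The corresponding assumption for CIAG is explicit in [4, Section 4.1].

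## 3 Convergence Analysis

The analysis is deterministic and applies to any index sequence that obeys the delay bound below. The assumptions are those of [1].

**A1.** Every $f_i$ is twice continuously differentiable, and $\nabla^2 f_i$ is $\bar L_H$-Lipschitz for some $\bar L_H>0$.

**A2.** The gradient $\nabla F$ is $L$-Lipschitz.

**A3.** The function $F$ is $\mu$-strongly convex, with $\mu>0$.

**A4.** There are $c_0\ge0$ and a non-decreasing sequence $\{m_k\}_{k\ge1}$ with $m_1\ge1$ such that, for all $i$ and all $k\ge1$,

$$
k-\tau_i^{k-1}\le m_k,\qquad m_k^4\le \exp(c_0)\,k. \tag{3}
$$

As in [1], we fix constants $m_0>0$ and $\beta\in(0,\frac13)$ for which

$$
2m_k\le m_0+(\tfrac13-\beta)k,\qquad k\ge1. \tag{4}
$$

They exist because $m_k=\mathcal O(k^{1/4})$.

**Theorem 1.** *Suppose that A1–A4 hold, and take any $\Delta\in(0,1)$. Set*

$$
A:=\frac{2\mu L}{\mu+L},\qquad \delta:=1-\Delta\gamma A,\qquad
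C:=\frac{\exp(1-c_0)\,\beta\Delta(1-\Delta)A^2}{8\bar L_HL^2r_0},
$$

*with $1/C:=0$ if $r_0=0$. Suppose that the step size satisfies*

$$
\gamma\le\frac2{\mu+L},\qquad \gamma\le\Big(\frac{3m_0}{4}A\Delta+\frac1C\Big)^{-1}. \tag{5}
$$

*Then:*

1. *$\|\boldsymbol\theta^k-\boldsymbol\theta^\star\|^2\le\delta^k\|\boldsymbol\theta^0-\boldsymbol\theta^\star\|^2$ for every $k\ge0$.*
2. *There is a positive sequence with $\bar V(k)\ge\|\boldsymbol\theta^k-\boldsymbol\theta^\star\|^2$ for every $k\ge0$ and*

$$
\lim_{k\to\infty}\frac{\bar V(k+1)}{\bar V(k)}=1-2\gamma\frac{\mu L}{\mu+L}.
$$

The constant $C$ is exactly the constant $C_1'$ of [1], and the second inequality in (5) is the case $j=1$ of the step size rule there. The original theorem also requires the analogous inequalities for $C_2',C_3',C_4'$, together with $\mu\ge1$ and a sufficiently small $\Delta$. Theorem 1 thus has the same conclusions under fewer hypotheses.

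### 3.1 Proof of Theorem 1

If $r_0=0$, the iterates stay at $\boldsymbol\theta^\star$ and both claims are trivial. Assume $r_0>0$, and put

$$
\rho:=\sqrt\delta,\qquad s:=\sqrt{1-\gamma A},\qquad \varepsilon:=(1-\Delta)A/2 .
$$

Here $\rho$ and $s$ are the two claimed rates, expressed for unsquared distances. They satisfy

$$
0\le1-\gamma\mu\le s<\rho<1,\qquad \gamma\varepsilon\le\rho-s,\qquad \varepsilon\le L. \tag{6}
$$

Indeed, $1-\gamma A-(1-\gamma\mu)^2=\gamma\mu^2\big(\frac2{\mu+L}-\gamma\big)\ge0$, and $2\gamma\varepsilon=\rho^2-s^2\le2(\rho-s)$.

We use two elementary lemmas, proved in Appendices A and B. The first records the contraction of a gradient step and the Taylor remainder bound.

**Lemma 1.** *For every $k\ge0$,*

$$
r_{k+1}\le(1-\gamma\mu)\,r_k+\gamma\|\boldsymbol e^k\|, \tag{7}
$$

$$
\|\boldsymbol e^k\|\le\bar L_H\max_i\|\boldsymbol\theta^k-\boldsymbol\theta^{\tau_i^{k-1}}\|^2. \tag{8}
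$$

The second puts the step size rule in the form we need.

**Lemma 2.** *For every $k\ge1$,*

$$
4\bar L_HL^2r_0\gamma^2\,m_k^2\,\rho^{k-2m_k}\le\varepsilon\rho^{\beta k}. \tag{9}
$$

**The comparison sequence.** Let $w_k:=\rho^{\,c k^{3/4}}$, where $c:=\frac\beta2\exp(-c_0/4)$. These weights decrease from $1$ to $0$. By (3), $(m_k+1)\,ck^{3/4}\le2m_k\,ck^{3/4}\le\beta k$, and therefore

$$
\rho^{\beta k}\le w_k^{\,m_k+1},\qquad k\ge1. \tag{10}
$$

Define

$$
a_0:=r_0,\qquad a_{k+1}:=\rho_k a_k,\qquad \rho_k:=w_k\rho+(1-w_k)s. \tag{11}
$$

The ratios $\rho_k$ decrease from $\rho$ to $s$, and $\rho_k\ge\rho w_k>0$. Hence, whenever $0\le\tau<k$ and $k-\tau\le m_k$,

$$
a_\tau\le r_0\,\rho^{k-m_k}\qquad\text{and}\qquad a_\tau\le(\rho w_k)^{-m_k}a_k. \tag{12}
$$

**The induction.** We claim that, for all $k\ge0$,

$$
r_k\le a_k\qquad\text{and}\qquad\|\boldsymbol e^k\|\le\varepsilon w_ka_k. \tag{13}
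$$

This holds at $k=0$ because $\boldsymbol e^0=\boldsymbol 0$. Let $k\ge1$, and assume (13) at all earlier indices. By (7) and (6),

$$
r_k\le(s+\gamma\varepsilon w_{k-1})\,a_{k-1}\le\rho_{k-1}a_{k-1}=a_k .
$$

For each $j<k$, A2 and the induction hypothesis give

$$
\|\boldsymbol\theta^{j+1}-\boldsymbol\theta^j\|\le\gamma\,(Lr_j+\|\boldsymbol e^j\|)\le2\gamma La_j .
$$

Let $\tau=\tau_i^{k-1}$ attain the maximum in (8). At most $m_k$ steps separate $\boldsymbol\theta^\tau$ from $\boldsymbol\theta^k$, each of length at most $2\gamma La_\tau$. We apply, in order, (8), the product of the two bounds in (12), then (9) and (10):

$$
\begin{aligned}
\|\boldsymbol e^k\|&\le\bar L_H\,(2\gamma Lm_ka_\tau)^2\\
&\le4\bar L_HL^2r_0\gamma^2m_k^2\,\rho^{k-2m_k}\;w_k^{-m_k}a_k\\
&\le\varepsilon\rho^{\beta k}\,w_k^{-m_k}a_k\\
&\le\varepsilon w_ka_k .
\end{aligned}
$$

This proves (13).

Now take $\bar V(k):=a_k^2\ge r_k^2$. Since every $\rho_j\le\rho$, we have $\bar V(k)\le\delta^kr_0^2$, which gives the first claim. Also $\bar V(k+1)/\bar V(k)=\rho_k^2\to s^2=1-\gamma A$, which is the second. ∎

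**Remark.** The induction uses $s$ only through (6), so it also works with $s=1-\gamma\mu$. If this number is positive, (11) and (13) give

$$
r_k\le K(1-\gamma\mu)^kr_0,\qquad K:=\exp\Big(\frac{\rho-s}{s}\sum_{j\ge0}w_j\Big)<\infty .
$$

Up to the factor $K$, which does not depend on $k$, this is the sharp worst-case bound for exact gradient descent with the same step size.

## 4 Conclusions

Both convergence rates of SUCAG follow from the single invariant (13). It yields an explicit upper bound whose ratio of consecutive terms decreases from the global rate to the asymptotic one. The delayed terms of degrees 4, 5 and 8 in the original analysis never arise, which is why their step size conditions can be omitted.

## References

[1] H.-T. Wai, N. M. Freris, A. Nedić, and A. Scaglione, "SUCAG: Stochastic unbiased curvature-aided gradient method for distributed optimization," arXiv:1803.08198, 2018.

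[2] H.-T. Wai, W. Shi, A. Nedić, and A. Scaglione, "Curvature-aided incremental aggregated gradient method," in *Proc. Allerton*, 2017. arXiv:1710.08936.

[3] M. Gürbüzbalaban, A. Ozdaglar, and P. Parrilo, "On the convergence rate of incremental aggregated gradient algorithms," *SIAM Journal on Optimization*, 2017. arXiv:1506.02081.

[4] H.-T. Wai, W. Shi, C. A. Uribe, A. Nedić, and A. Scaglione, "Accelerating incremental gradient optimization with curvature information," *Computational Optimization and Applications*, 2020. arXiv:1806.00125.

[5] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," *Journal of Machine Learning Research*, 2023. arXiv:2109.04522.

[6] F. Zhu, R. W. Heath Jr., and A. Mitra, "A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms," arXiv:2602.05304, 2026.

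[7] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.

[8] A. Mokhtari, M. Gürbüzbalaban, and A. Ribeiro, "Surpassing gradient descent provably: A cyclic incremental method with linear convergence rate," *SIAM Journal on Optimization*, 2018. arXiv:1611.00347.

[9] A. Rodomanov and D. Kropotov, "A superlinearly-convergent proximal Newton-type method for the optimization of finite sums," in *Proc. ICML*, 2016.

## Appendix A: Proof of Lemma 1

We have $\nabla F(\boldsymbol\theta^k)=\boldsymbol M(\boldsymbol\theta^k-\boldsymbol\theta^\star)$, where $\boldsymbol M$ is the average of $\nabla^2F$ over the segment from $\boldsymbol\theta^\star$ to $\boldsymbol\theta^k$. Thus

$$
\boldsymbol\theta^{k+1}-\boldsymbol\theta^\star=(\boldsymbol I-\gamma\boldsymbol M)(\boldsymbol\theta^k-\boldsymbol\theta^\star)-\gamma\boldsymbol e^k .
$$

By A2 and A3, the symmetric matrix $\boldsymbol M$ has its spectrum in $[\mu,L]$. Since $\gamma\le2/(\mu+L)$, we get $\|\boldsymbol I-\gamma\boldsymbol M\|\le\max\{1-\gamma\mu,\ \gamma L-1\}=1-\gamma\mu$. This proves (7).

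Next, let $\boldsymbol u_i:=\nabla f_i(\boldsymbol\theta^k)-\boldsymbol g_i^k(\boldsymbol\theta^k)$. Taylor's formula with integral remainder and A1 give $\|\boldsymbol u_i\|\le\frac12\bar L_H\|\boldsymbol\theta^k-\boldsymbol\theta^{\tau_i^{k-1}}\|^2$. By (2), $\boldsymbol e^k=\boldsymbol u_{i_k}-\frac1N\sum_i\boldsymbol u_i$, so $\|\boldsymbol e^k\|\le2\max_i\|\boldsymbol u_i\|$. This proves (8). ∎

## Appendix B: Proof of Lemma 2

Taking $k=1$ in (4) gives $m_0\ge5/3$, so $3m_0/4\ge1$. By (5) and Bernoulli's inequality,

$$
\gamma/C\le1-\tfrac{3m_0}4(1-\delta)\le\delta^{3m_0/4}\le\rho^{m_0}.
$$

We use this bound for one factor of $\gamma$ and insert the definition of $C$:

$$
4\bar L_HL^2r_0\gamma^2\le4\bar L_HL^2r_0\,\gamma C\rho^{m_0}=\varepsilon\exp(1-c_0)\,\beta(1-\delta)\,\rho^{m_0}.
$$

By (3), $m_k^2\le m_k^4\le\exp(c_0)k$. By (4), $\rho^{m_0+k-2m_k}\le\rho^{(2/3+\beta)k}=\delta^{k/3}\rho^{\beta k}$. Put $x:=(1-\delta)k/3$. Since $\beta<1/3$ and $\delta^{k/3}\le\exp(-x)$, the left side of (9) is at most

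$$
\varepsilon\rho^{\beta k}\cdot\exp(1)\,\beta(1-\delta)k\,\delta^{k/3}\ \le\ \varepsilon\rho^{\beta k}\cdot x\exp(1-x)\ \le\ \varepsilon\rho^{\beta k}.\qquad∎
$$

## Appendix C: Starting from an Empty Memory

This appendix is not used in the proof of Theorem 1. Suppose that $\boldsymbol g_i^k\equiv\boldsymbol 0$ until component $i$ has been queried, as in the pseudocode of [1].

**The first claim can then fail for every step size.** Take $d=1$, $N=2$, $f_1(\theta)=\frac12(\theta-1)^2$ and $f_2(\theta)=\frac12(\theta+1)^2$, queried in the order $1,2,1,2,\dots$. Assumptions A1–A4 hold with $\mu=L=1$ and $m_k=2$, and $\theta^\star=0$. From $\theta^0=\frac12$ the method moves to $\theta^1=\frac12(1+\gamma)$, so $r_1>r_0$.

**Both claims hold for all sufficiently small $\gamma$ if $r_0$ is replaced by a suitable constant $R$, independent of $\gamma$.** Fix $\Delta$ and an index sequence satisfying A4. Since $m_k<k$ for large $k$, every component is queried before some iteration $T\ge1$. The errors $\boldsymbol e^0,\dots,\boldsymbol e^{T-1}$ are continuous functions of $\gamma\in[0,2/(\mu+L)]$, so their norms have a common bound $E>0$.

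Use $R:=\max\{r_0,\,2E/\varepsilon\}$ in place of $r_0$ in the definition of $C$ and in (9), (11) and (12). As $\gamma\to0$, we have $w_ka_k\to R$ for each fixed $k$. For all small $\gamma$, therefore, (5) holds and $\|\boldsymbol e^k\|\le E\le\varepsilon w_ka_k$ for $k<T$. Inequality (7) holds for every $k$, and (8) holds for $k\ge T$. The induction of Section 3.1 then gives (13) for all $k$. Hence $r_k^2\le a_k^2\le\delta^kR^2$ and $a_{k+1}^2/a_k^2\to1-\gamma A$. ∎
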